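# A Noise-Induced Transition in Quantum State Tomography at the Hashing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local noise removes information from a quantum state, so it should make the state cheaper to learn. We ask how the saving depends on the noise strength when nothing is assumed about the state before the noise acts. For $n$ qubits under depolarizing noise with error entropy $H_\gamma$, known results on identification codes and shadow tomography imply that $(4e^{-H_\gamma})^{n+o(n)}$ copies suffice in trace norm, and that this is optimal at low noise. We prove that it stops being optimal exactly at the hashing threshold $\gamma_*\approx0.2524$: for every $\gamma_*<\gamma<1$, exponentially fewer copies suffice. The exponent of tomography is therefore not analytic in the noise strength. More generally, for generic noise in any dimension, unital or not, the exponent falls strictly below the entanglement-assisted capacity whenever the coherent information of the optimal input is negative. The same bound sharpens the best known converse for identification over these channels.

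## I. Introduction

Learning an arbitrary $n$-qubit state to constant trace distance takes $\Theta(4^n)$ copies [2]. States produced by real devices are noisy, and noise suppresses the high-weight Pauli coefficients that account for most of this cost. Li et al. [1] use this suppression to learn noisy random circuits, with state error measured in Schatten 2-norm. They observe that their process-learning bound varies smoothly with the noise strength, unlike the hardness of random circuit sampling. They also ask where the efficiency boundaries of noisy tomography lie.

Every circuit in their model ends with a layer of independent noise. Keeping only this assumption isolates what the noise itself contributes, and leads to the question:

*If all we know about a state is that each qubit has passed through a given noise channel, does the cost of tomography vary smoothly with the noise, or is there a threshold?*

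The question is closely tied to identification over quantum channels, since both problems count distinguishable outputs. The codes of Hayden and Winter [3, 4] achieve the entanglement-assisted capacity $C_E$ at low noise, and Winter asked whether $C_E$ is always achievable [4]. After the converse bounds of Refs. [5–7], Singh [8] proved that $C_E$ is always an upper bound. He also showed that it is not attained by certain transpose-depolarizing channels, by comparing them with ordinary depolarizing channels. That comparison leaves the bound for depolarizing noise at $C_E$.

Here we show that there is a threshold, and we locate it. The low-noise condition under which $C_E$ was known to be attained is also necessary, for generic channels and apart from its boundary case. The new ingredient is a cancellation lemma, which we combine with Singh's Gaussian-width method [7, 8] through complex interpolation in the style of Hirschman [10].

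## II. Preliminaries and notation

Logarithms are natural, $H$ is the von Neumann entropy, and $\|\cdot\|_r$ is the Schatten norm. For a linear map $T$, we write $\|T\|_{1\to1}=\sup\|T(X)\|_1/\|X\|_1$, where $X$ need not be Hermitian. The size of a smallest trace-norm $\epsilon$-net inside a set $\mathcal S$ is $\mathrm{Cov}(\mathcal S,\epsilon)$. Allowing centers outside $\mathcal S$ changes the radius by at most a factor of two.

Let $\mathcal E$ be a channel from $A$ to $B$, with $d=\dim A\ge2$. Fix a minimal Stinespring isometry $V:A\to BE$, with complementary channel $\mathcal E^c$. The coherent information and mutual information of an input $\tau$ are
$$I_c(\tau)=H(\mathcal E(\tau))-H(\mathcal E^c(\tau)),\qquad I(\tau)=H(\tau)+I_c(\tau),$$
and $C_E=\max_\tau I(\tau)$. Fix any maximizer $\sigma$, and put
$$\omega_B=\mathcal E(\sigma),\qquad \omega_E=\mathcal E^c(\sigma),\qquad I_c=I_c(\sigma).$$
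Let $\phi_{RA}$ purify $\sigma$, with $\dim R=d$, and let $\omega_{RB}=\mathcal E(\phi_{RA})$. Identity factors are often omitted.

## III. Noisy State Setup

The noise channel is known. The unknown state belongs to
$$\mathcal S_n=\{\mathcal E^{\otimes n}(\tau):\tau\text{ is a state on }A^{\otimes n}\}.$$

**Definition 1 (Tomography exponent).** Let $N(n,\epsilon)$ be the least number of copies from which a collective measurement produces $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\epsilon$, with probability at least $2/3$, for every $\rho\in\mathcal S_n$. Define
$$\xi(\mathcal E)=\sup_{\epsilon>0}\limsup_{n\to\infty}\frac1n\ln N(n,\epsilon).$$

**Definition 2 (Regular channel).** A channel is *regular* if its Choi matrix is positive definite and its rank as a linear map exceeds $(d-1)^2+1$.

Almost every channel from $\mathbb C^d$ to itself is regular. For qubits, the first condition says that $\mathcal E$ is some channel followed by a nonzero amount of depolarizing noise. The second says that the image of the Bloch ball does not lie on a line. Amplitude damping followed by depolarization is regular whenever both strengths lie in $(0,1)$.

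From now on $\mathcal E$ is regular.

## IV. Noisy Quantum State Tomography

### A. Cancellation beyond the threshold

We place the channel in an analytic family of linear maps. For $z\in\mathbb C$, let
$$V_z=(\omega_B^{-z/2}\otimes\omega_E^{z/2})\,V\sigma^{-z/2},\qquad T_z(X)=\operatorname{Tr}_E[V_zXV_{\bar z}^\dagger].$$
Then $T_0=\mathcal E$.

**Definition 3 (Cancellation rate).** For $0<s\le1/2$ and $r=1/(1-s)$, let
$$\kappa_s(T)=\sup_{F,\;X\ne0}\frac{\|\omega_B^{-s/2}\,(T\otimes\mathrm{id}_F)(X)\,\omega_B^{-s/2}\|_r}{\|X\|_r},$$
where $F$ ranges over finite-dimensional systems. Define
$$c(z)=\max\Big\{0,\ \sup_s\,[-\ln\kappa_s(T_z)]\Big\},\qquad G=\pi\int_{-\infty}^{\infty}\frac{c(it)}{\sinh^2(\pi t)}\,dt .$$

These quantities involve only one use of the channel. The link between such stabilized norms and entropy goes back to Ref. [11].

**Lemma 1 (The analytic family).** The states $\sigma,\omega_B,\omega_E$ are positive definite, and $c$ is lower semicontinuous. There is a constant $K>0$ such that, for $z=x+it$ with $|x|\le1$,
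$$\|V_z\|_\infty^2\le e^{xC_E+Kx^2},\qquad \|T_z^{\otimes n}\|_{1\to1}\le\min\{\|V_z\|_\infty^{2n},\ \kappa_s(T_z)^n\}.\tag{1}$$

The proof is in Appendix A. The central step, proved in Appendix B, is the following.

**Lemma 2 (Cancellation).** If $I_c<0$, then $c(it)>0$ on an interval of real $t$. In particular $G>0$.

For intuition, consider a Pauli channel with error probabilities $p_P$. Then
$$T_z(X)=4^z\sum_Pp_P^{1+z}\,PXP,$$
so imaginary $z$ attaches a phase to each error. If the errors can be identified from the output, the terms have orthogonal supports and the phases do not affect the trace norm. Identifying them requires room for about $e^{nH(p)}$ orthogonal states in dimension $2^n$. Lemma 2 shows that when this room is lacking, the phases produce exponential cancellation on every input, including degenerate code states.

### B. The learning algorithm

The harmonic average of $T_z^{\otimes n}$ over the boundary of a strip equals $\mathcal E^{\otimes n}$. Cancellation on one boundary line lets us reduce the weight of the other. This gives the next bound, proved in Appendix C.

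**Lemma 3 (Covering the noisy states).** For every $G'<G$, every $\epsilon>0$ and all sufficiently large $n$,
$$\ln\mathrm{Cov}(\mathcal S_n,\epsilon)\le e^{n(C_E-G')}.$$

> **Algorithm 1: Noisy State Learning**
>
> **Input:** Copies of $\rho\in\mathcal S_n$ and an accuracy $\epsilon$.
>
> 1. Fix a smallest $(\epsilon/8)$-net $\rho_1,\dots,\rho_M$ of $\mathcal S_n$.
> 2. For each pair $j,k$, let $A_{jk}$ project onto the positive part of $\rho_j-\rho_k$.
> 3. Estimate every $\operatorname{Tr}(A_{jk}\rho)$ to within $\epsilon/16$ by the shadow tomography protocol of Ref. [9].
>
> **Output:** A net point whose expectation values agree with all estimates to within $\epsilon/8$.

**Theorem 1 (Threshold for noisy tomography).** Every regular channel satisfies $\xi(\mathcal E)\le C_E-G$. Moreover:

1. If $I_c>0$, then $N(n,\epsilon)=e^{nC_E+o(n)}$ for every fixed $0<\epsilon<1/2$.
2. If $I_c<0$, then $\xi(\mathcal E)<C_E$.

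The proof is in Appendix D. Part 1 already follows by combining Refs. [3, 4, 8, 9]. Part 2 and the bound $C_E-G$ are the contributions of this paper.

The rank condition cannot be removed. A classical binary symmetric channel with crossover probability $1/4$ has a positive definite Choi matrix and $I_c<0$. Its identification capacity nevertheless equals $C_E$ [16].

## V. Applications

### A. Depolarizing noise

Let $\mathcal E(\rho)=(1-\gamma)\rho+\gamma I/2$ with $0<\gamma<1$. This channel is regular, and $\sigma=I/2$ by concavity and covariance. Let $H_\gamma$ be the entropy of $(1-\frac{3\gamma}4,\frac\gamma4,\frac\gamma4,\frac\gamma4)$. Then $C_E=\ln4-H_\gamma$ and $I_c=\ln2-H_\gamma$. The hashing threshold $\gamma_*\approx0.2524$ solves $H_\gamma=\ln 2$.

**Theorem 2 (Transition at the hashing threshold).** There is a constant $K'$ such that
$$\begin{aligned}
\xi(\gamma)&=\ln4-H_\gamma &&\text{for } 0<\gamma\le\gamma_*,\\
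0<\ln4-H_\gamma-\xi(\gamma)&\le K'(\gamma-\gamma_*) &&\text{for } \gamma_*<\gamma<1 .
\end{aligned}$$
Thus $\xi$ is continuous but not real-analytic at $\gamma_*$.

Degenerate codes keep the quantum capacity positive slightly beyond $\gamma_*$ [12]. Theorem 2 shows that they do not move the tomography threshold.

### B. Identification capacity

An identification code with error probabilities $\lambda_1+\lambda_2<1$ has outputs at pairwise trace-norm distance at least $2(1-\lambda_1-\lambda_2)$. Lemma 3 therefore gives the strong converse bound
$$C_{\rm ID}\le C_E-G.$$
Together with Lemma 2 and Refs. [3, 4], this decides Winter's question for every regular channel with $I_c\ne0$. Table I compares the results.

| Work | Channels | Conclusion |
|---|---|---|
| Hayden and Winter [3, 4] | $I_c>0$ | $C_{\rm ID}\ge C_E$ |
| Singh [8] | All | $C_{\rm ID}\le C_E$ |
| Singh [8] | A transpose-depolarizing family | $C_{\rm ID}<C_E$ |
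| **This work** | All regular channels with $I_c<0$ | $C_{\rm ID}\le C_E-G<C_E$ |

*Table I. When the entanglement-assisted rate is attained.*

## VI. Discussion

The cost of learning a state from its noise model alone has a threshold, and for depolarizing noise that threshold is the hashing point. This is compatible with the smooth bounds of Ref. [1], which concern random circuits and weaker learning goals. Our upper bounds apply to all outputs of their circuits with regular noise. The lower bounds use states that such circuits need not prepare.

We do not determine the exponent beyond the threshold. The gain $G$ may be numerically small, and we do not claim that it is optimal. Algorithm 1 uses collective measurements and has no useful running-time guarantee. Pure amplitude damping and erasure have singular Choi matrices and are not covered.

## Appendix A: The analytic family

*Proof of Lemma 1.* We first show $\sigma>0$, using a log-singularity argument as in Ref. [13]. For states $\tau,\tau'$, eigenvalue perturbation gives
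$$H((1-x)\tau+x\tau')=H(\tau)+w\,x\ln(1/x)+O(x),$$
where $w\in[0,1]$ is the weight of $\tau'$ on $\ker\tau$.

Suppose the support projector $P$ of $\sigma$ has rank $k<d$. Mix $\sigma$ with the normalized projector $I-P$. The mutual information changes by $(1+w_B-w_E)\,x\ln(1/x)+O(x)$, so optimality forces $w_E=1$. Thus $\mathcal E^c(P)$ and $\mathcal E^c(I-P)$ have orthogonal supports. Hence $\mathcal E$ annihilates every $PX(I-P)$ and its adjoint. Its rank is then at most $k^2+(d-k)^2\le(d-1)^2+1$, a contradiction.

So $\sigma>0$. Positivity of the Choi matrix gives $\omega_{RB}>0$ and $\omega_B>0$. Minimality of $V$ gives $\omega_E>0$.

Stationarity of $I$ at $\sigma$ says that $V^\dagger(\ln\omega_E-\ln\omega_B)V-\ln\sigma$ is a multiple of the identity. Its expectation in $\sigma$ is $C_E$. Therefore
$$V_x^\dagger V_x=(1+xC_E)I+O(x^2).$$
Since $V_{x+it}$ differs from $V_x$ by unitaries, the first bound in (1) follows. Hölder's inequality then gives $\|T_z^{\otimes n}\|_{1\to1}\le\|V_z\|_\infty^{2n}$.

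Next put $\Omega=\omega_B^{\otimes n}$. Apply Hölder's inequality, and then the definition of $\kappa_s$ one site at a time:
$$\|T_z^{\otimes n}(X)\|_1\le\|\Omega^{-s/2}T_z^{\otimes n}(X)\Omega^{-s/2}\|_r\le\kappa_s(T_z)^n\|X\|_r\le\kappa_s(T_z)^n\|X\|_1 .$$

Finally, $\kappa_s$ is finite, because every linear map is a finite sum of maps $X\mapsto LXL'$. It is thus a norm on a finite-dimensional space, and is continuous. So $c$ is lower semicontinuous. ∎

## Appendix B: Cancellation

### 1. Rigidity of the complementary channel

**Lemma 4.** There are a real $t_0\ne0$ and a constant $K_0$ with the following property. Put $u=\omega_E^{it_0}$. For every system $Q$ and all operators $X_1,X_2$ on $AQ$,
$$\|X_j-\sigma\otimes\operatorname{Tr}_AX_j\|_1\le K_0\,\|\mathcal E^c(X_1)-u\,\mathcal E^c(X_2)\,u^\dagger\|_1,\qquad j=1,2.\tag{2}$$

*Proof.* First take $Q$ trivial. We find $t_0$ for which the right side vanishes only if $X_1=X_2\in\mathbb C\sigma$.

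The vector $|\Psi\rangle=V|\phi\rangle$ has full Schmidt rank on both sides of the cut $RB|E$. Hence $\Xi(M)=\operatorname{Tr}_{RB}[M\Psi]$ is a linear bijection from operators on $RB$ to operators on $E$. Likewise $X_j=\operatorname{Tr}_R[M_j\phi]$ for a unique $M_j$ on $R$, and then $\mathcal E^c(X_j)=\Xi(M_j\otimes I)$.

Put $w=\omega_{RB}^{it}$. The Schmidt decomposition gives $\omega_E^{it}|\Psi\rangle=w|\Psi\rangle$. So the equation $\mathcal E^c(X_1)=\omega_E^{it}\mathcal E^c(X_2)\omega_E^{-it}$ is equivalent to
$$M_1\otimes I=w^\dagger(M_2\otimes I)w .$$
The operators $M_1$ that occur in solutions form a unital $*$-algebra. If this algebra is nontrivial, it contains a projector $P_1$ of rank $0<k<d$, and $wP_1=P_2w$ for a rank-$k$ projector $P_2$ on $R$. Then
$$w=P_2wP_1+(I-P_2)w(I-P_1)$$
has operator Schmidt rank at most $k^2+(d-k)^2\le(d-1)^2+1$.

Suppose this happens for all real $t\ne0$. The rank bound is expressed by the vanishing of minors that are entire functions of $t$. It therefore holds at $t=-i$, where $w=\omega_{RB}$. But the operator Schmidt rank of $\omega_{RB}$ equals the rank of $\mathcal E$, which contradicts regularity. So for some $t_0\ne0$ the only solutions are $M_1=M_2\in\mathbb CI$.

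It follows that each linear map $(X_1,X_2)\mapsto X_j-\sigma\operatorname{Tr}X_j$ factors as a fixed linear map $\Lambda_j$ applied to $\mathcal E^c(X_1)-u\mathcal E^c(X_2)u^\dagger$. Tensoring with $\mathrm{id}_Q$ proves (2), with $K_0=\max_j\|\Lambda_j\|_\diamond$. ∎

### 2. Proof of Lemma 2

Let $\mathcal U(X)=\operatorname{Tr}_E[uVXV^\dagger]$. It differs from $T_{it_0}$ only by unitary factors, and those on $B$ commute with $\omega_B$. So $\kappa_s(T_{it_0})=\kappa_s(\mathcal U)$. By lower semicontinuity, it suffices to find one $s$ with $\kappa_s(\mathcal U)<1$.

Suppose there is none. For each $s$, duality gives a system $F$, an invertible $X$ on $AF$ and an operator $W$ on $BF$ such that $\|X\|_r=\|W\|_{1/s}=1$ and
$$\theta:=\operatorname{Tr}[W^\dagger\omega_B^{-s/2}\,\mathcal U(X)\,\omega_B^{-s/2}]\ge1-s^2 .$$
We let $s\to0$. All error terms below are independent of $\dim F$.

By polar decomposition there are unitaries $U,U'$ and states $\alpha_j,\beta_j$ with
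$$X=\alpha_2^{(1-s)/2}U\alpha_1^{(1-s)/2},\qquad W=\beta_2^{s/2}U'\beta_1^{s/2}.$$
Define $Y_j=\beta_j^{s/2}\omega_B^{-s/2}V\alpha_j^{(1-s)/2}$, an operator from $AF$ to $BEF$. In the Hilbert–Schmidt inner product,
$$1-s^2\le\theta=\langle Y_1,(U'^\dagger\otimes u)Y_2U\rangle\le\|Y_1\|_2\|Y_2\|_2 .\tag{3}$$

*Step 1: $\|Y_j-V\sqrt{\alpha_j}\|_2\to0$.* Let $Y_j^0=\omega_B^{-s/2}V\sqrt{\alpha_j}$, which is within $O(s)$ of the unit vector $V\sqrt{\alpha_j}$. The map $\Delta_j:Y\mapsto\beta_jY\alpha_j^{-1}$ is a positive semidefinite operator on Hilbert–Schmidt space, and $Y_j=\Delta_j^{s/2}Y_j^0$.

Put $m_j(x)=\langle Y_j^0,\Delta_j^xY_j^0\rangle$. Then
$$m_j(1)=\|\beta_j^{1/2}\omega_B^{-s/2}V\|_2^2\le\dim E\cdot\|\omega_B^{-1}\|_\infty .$$
Hölder's inequality gives $m_j(x)\le\|Y_j^0\|_2^{2(1-x)}m_j(1)^x$. So $m_j(s)$ and $m_j(3s/2)$ are at most $1+O(s)$.

Since $m_j(s)=\|Y_j\|_2^2$, inequality (3) forces $m_j(s)\to1$ for both $j$. By Cauchy–Schwarz, $m_j(s)^2\le m_j(s/2)\,m_j(3s/2)$, so $m_j(s/2)\ge1-o(1)$. Hence
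$$\|Y_j-Y_j^0\|_2^2=m_j(s)+\|Y_j^0\|_2^2-2m_j(s/2)\to0 .$$

*Step 2: a purification of $A$ can be extracted from $F$.* Regard $\sqrt{\alpha_1}$ and $\sqrt{\alpha_2}\,U$ as unit vectors $\psi_1,\psi_2$ on $AFQ$, where $Q$ carries the column index. They purify $\alpha_1$ and $\alpha_2$. By (3) and Step 1,
$$\|V\psi_1-(U'^\dagger\otimes u)V\psi_2\|\to0 .$$
Tracing out $BF$ removes $U'$ and gives
$$\|\mathcal E^c(\psi_{1,AQ})-u\,\mathcal E^c(\psi_{2,AQ})\,u^\dagger\|_1\to0 .$$
Lemma 4 now yields $\|\psi_{j,AQ}-\sigma\otimes\psi_{j,Q}\|_1\to0$. By Uhlmann's theorem there are channels $\mathcal R_j:F\to R$ with $\tilde\alpha_j:=\mathcal R_j(\alpha_j)\to\phi_{RA}$.

*Step 3: reduction to fixed dimension.* With $L_k=\omega_B^{-s/2}\langle k|_EV$, we have
$$\|Y_j\|_2^2=\sum_k\operatorname{Tr}[L_k^\dagger\beta_j^sL_k\alpha_j^{1-s}].$$
Lieb's theorem [14] states that each summand is jointly concave in $(\alpha_j,\beta_j)$. The $L_k$ act trivially on $F$, so the sum is invariant under isometries on $F$. Averaging over the unitaries of a factor of $F$ shows that discarding that factor cannot decrease the sum. Thus applying $\mathcal R_j$ to both states cannot decrease it. By Hölder's inequality,
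$$\|Y_j\|_2^2\le\operatorname{Tr}[\mathcal R_j(\beta_j)^sZ_j]\le\|Z_j\|_r,\qquad Z_j=\omega_B^{-s/2}\,\mathcal E(\tilde\alpha_j^{1-s})\,\omega_B^{-s/2}.$$

The dimension is now fixed, and $y^{1-s}=y-sy\ln y+O(s^2)$ uniformly on $[0,1]$. Since $\tilde\alpha_j$ tends to the pure state $\phi$,
$$\operatorname{Tr}Z_j=1+sH(\omega_B)+o(s),\qquad \hat Z_j:=Z_j/\operatorname{Tr}Z_j\to\omega_{RB}.$$
Also $\ln\|\hat Z_j\|_r=-sH_r(\hat Z_j)$, where the Rényi entropy $H_r(\hat Z_j)$ tends to $H(\omega_{RB})=H(\omega_E)$. Therefore
$$\|Y_j\|_2^2\le1+sI_c+o(s).$$
As $I_c<0$, this contradicts (3). ∎

## Appendix C: Covering the noisy states

### 1. A Gaussian-width estimate

The following is a version of Singh's argument [7, 8] for maps that need not be positive.

**Lemma 5.** Let $W_1,W_2:A^{\otimes n}\to(BE)^{\otimes n}$ be contractions with $\|\operatorname{Tr}_BW_jW_j^\dagger\|_\infty\le\nu$. Suppose every operator in the range of $X\mapsto\operatorname{Tr}_E[W_1XW_2^\dagger]$ has rank at most $k$. Then the image $\mathcal K$ of the set of states satisfies
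$$\ln\mathrm{Cov}(\mathcal K,\epsilon)=O\big(k\nu\,\epsilon^{-2}\ln(2d^n)\big).$$

*Proof.* We use two standard facts [15].

- Sudakov's inequality: a Euclidean set of Gaussian width $w$ has a $\delta$-net of log-size $O(w^2/\delta^2)$.
- A centered Gaussian $D\times D$ matrix $S$ satisfies $\mathbb E\|S\|_\infty\le\sqrt{2\nu\ln(2D)}$ if $\mathbb ESS^\dagger$ and $\mathbb ES^\dagger S$ both have norm at most $\nu$.

Let $\Gamma$ be a matrix on $B^{\otimes n}$ with independent standard complex Gaussian entries, and let $S=W_2^\dagger(\Gamma^\dagger\otimes I)W_1$. The Gaussian width of $\mathcal K$ in Hilbert–Schmidt norm is $O(\mathbb E\|S\|_\infty)$. Moreover,
$$\mathbb ESS^\dagger=W_2^\dagger\big(I\otimes\operatorname{Tr}_BW_1W_1^\dagger\big)W_2\le\nu I,$$
and similarly for $S^\dagger S$. Apply Sudakov's inequality with $\delta=\epsilon/\sqrt k$, using $\|\cdot\|_1\le\sqrt k\,\|\cdot\|_2$ on the range of the map. ∎

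### 2. Proof of Lemma 3

*Step 1: interpolation.* Since $c$ is lower semicontinuous, there is a smooth $\chi\ge0$, compactly supported away from $0$, such that $\chi(t)<c(it)$ on its support and
$$\pi\int\frac{\chi(t)}{\sinh^2(\pi t)}\,dt>G'.$$
If $G'<0$ we may take $\chi=0$. By compactness, $\chi(t)<c(\eta+it)$ on the support for all small $\eta>0$. Then (1) gives, for every real $t$,
$$\|T_{\eta+it}^{\otimes n}\|_{1\to1}\le e^{n(\eta C_E+K\eta^2-\chi(t))}.\tag{4}$$

Consider the strip $-\frac12\le\operatorname{Re}z\le\eta$, of width $w=\frac12+\eta$. Let $\mu$ be its harmonic measure seen from $0$. The left line has mass $\eta/w$. On the right line $\mu$ has density
$$\frac{\sin(\pi\eta/w)}{2w\,[\cosh(\pi t/w)-\cos(\pi\eta/w)]}=\frac{\pi\eta}{\sinh^2(\pi t)}\,(1+o(1)),$$
uniformly on the support of $\chi$ as $\eta\to0$.

Let $h$ be the bounded harmonic function equal to $\chi(t)$ on the right line and to a constant $-g$ on the left line. Choose $g$ so that $h(0)=(K+1)\eta^2$. The formulas above show that $2g\to\pi\int\chi(t)\sinh^{-2}(\pi t)\,dt$ as $\eta\to0$. Fix $\eta$ and $\delta>0$ with $2g-\delta>G'$.

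Let $f$ be analytic with $\operatorname{Re}f=h-h(0)$ and $f(0)=0$. Put $\Phi(z)=e^{n(f(z)-zC_E)}$. The function $\Phi(z)T_z^{\otimes n}$ is bounded, analytic inside the strip and continuous up to its boundary. So its $\mu$-average is $\mathcal E^{\otimes n}$. Let
$$\mathcal F=\int_{\operatorname{Re}z=-1/2}\Phi(z)\,T_z^{\otimes n}\,d\mu(z).$$
By (4), the integrand on the right line has norm at most $e^{-n\eta^2}$. Thus
$$\|\mathcal E^{\otimes n}-\mathcal F\|_{1\to1}\le e^{-n\eta^2},\qquad |\Phi(z)|\le e^{n(C_E/2-g)}\ \text{ on the left line}.\tag{5}$$

*Step 2: spectral blocks.* Let $\Pi^A_a,\Pi^B_b,\Pi^E_v$ be the eigenprojectors of $\sigma^{\otimes n},\omega_B^{\otimes n},\omega_E^{\otimes n}$, indexed by their eigenvalues. There are polynomially many in $n$. Put
$$W_{abv}=(\Pi^B_b\otimes\Pi^E_v)V^{\otimes n}\Pi^A_a,\qquad \ell=\frac{v}{ab}.$$
Then $V_z^{\otimes n}=\sum\ell^{z/2}W_{abv}$. For $|x|\le1$, inequality (1) gives
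$$\|W_{abv}\|_\infty^2\le\ell^{-x}e^{n(xC_E+Kx^2)}.$$
Taking $x$ small and of the appropriate sign shows that $\|W_{abv}\|_\infty\le e^{-\Omega(n)}$ whenever $|\ln\ell-nC_E|\ge\delta n$.

Split any map $T$ into the blocks $X\mapsto\Pi^B_b\,T(\Pi^A_aX\Pi^A_{a'})\,\Pi^B_{b'}$. Passing to a block does not increase $\|\cdot\|_{1\to1}$. Call a block *balanced* if $|\ln(ab/a'b')|\le2\delta n$.

A block of $\mathcal E^{\otimes n}$ equals $\sum_v\operatorname{Tr}_E[W_{abv}XW_{a'b'v}^\dagger]$. Write $\ell'=v/(a'b')$. In an unbalanced block $|\ln(\ell/\ell')|>2\delta n$, so one factor in each term is exponentially small. By (5), $\mathcal E^{\otimes n}$ is therefore within $e^{-\Omega(n)}$ of the sum of the balanced blocks of $\mathcal F$.

That sum consists of polynomially many terms of the form
$$X\mapsto\lambda\operatorname{Tr}_E[W_{abv}XW_{a'b'v}^\dagger],\qquad \lambda=\int_{\operatorname{Re}z=-1/2}\Phi(z)(\ell\ell')^{z/2}\,d\mu(z).$$
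By (5), $|\lambda|^2\le e^{n(C_E-2g)}/\sqrt{\ell\ell'}$.

*Step 3: covering each term.* Since $\Pi^A_a\le\sigma^{\otimes n}/a$,
$$\operatorname{Tr}_BW_{abv}W_{abv}^\dagger\le\Pi_v^E\,\omega_E^{\otimes n}\,\Pi_v^E/a\le(v/a)I .$$
Also $\operatorname{rank}\Pi^B_b\le1/b$. So Lemma 5 applies with $\nu=\max(v/a,v/a')$ and $k\le\min(1/b,1/b')$. Then $k\nu\le\max(\ell,\ell')$, and for a balanced term
$$|\lambda|^2k\nu\le e^{n(C_E-2g)}\,e^{|\ln(\ell/\ell')|/2}\le e^{n(C_E-2g+\delta)} .$$
Cover the image of each term at radius $\epsilon/\mathrm{poly}(n)$, and take all sums of centers. For large $n$ this gives
$$\ln\mathrm{Cov}(\mathcal S_n,\epsilon)\le\mathrm{poly}(n)\,\epsilon^{-2}e^{n(C_E-2g+\delta)}\le e^{n(C_E-G')}.\qquad∎$$

## Appendix D: Sample complexity

We use three published results.

**(a)** [9, Theorem 1.2] Let $m$ observables $0\le A_j\le I$ act in dimension $D$. Their expectations can all be estimated to accuracy $\epsilon$, with probability at least $9/10$, from $O(\epsilon^{-2}\sqrt L\,\ln(m+L))$ copies, where $L=\Theta(\epsilon^{-2}\ln D)$.

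**(b)** [3, 4; see also 8, Section 2.2] Suppose an input $\tau$ to $\mathcal E^{\otimes k}$ has $I_c(\tau)>0$. Then $C_{\rm ID}\ge I(\tau)/k$. In particular, for every $\delta>0$ and all large $n$, the set $\mathcal S_n$ contains at least $\exp(e^{n(I(\tau)/k-\delta)})$ states at pairwise trace-norm distance at least $1$.

**(c)** [12] At $\gamma=\gamma_*$, the maximally mixed state on the five-qubit repetition code has positive coherent information.

*Proof of Theorem 1.* Suppose the estimates in Algorithm 1 are accurate. The net point $\rho_j$ nearest to $\rho$ satisfies $|\operatorname{Tr}A(\rho-\rho_j)|\le\epsilon/16$ for every projector $A$, so it passes the final test. If $\rho_k$ also passes, then
$$\|\rho_j-\rho_k\|_1=2\operatorname{Tr}A_{jk}(\rho_j-\rho_k)\le\epsilon/2 .$$
So the output is within $\epsilon$ of $\rho$. By (a), the algorithm uses at most $\mathrm{poly}(n,1/\epsilon)\,(1+\ln\mathrm{Cov}(\mathcal S_n,\epsilon/8))$ copies.

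For small $\epsilon$ the covering number is at least $2$, so the additive $1$ does not affect the exponent. Lemma 3 gives $\xi\le C_E-G$, and Lemma 2 gives part 2.

For the lower bound, take $M$ states as in (b). A learner with $\epsilon<1/2$ identifies which one it was given with probability at least $2/3$. Fano's inequality and the Holevo bound give
$$N(n,\epsilon)\cdot n\ln\dim B\ge\tfrac23\ln M-\ln2 .$$
Hence $\liminf_n n^{-1}\ln N(n,\epsilon)\ge I(\tau)/k$. Taking $k=1$ and $\tau=\sigma$ proves part 1. ∎

*Proof of Theorem 2.* Theorem 1 gives equality for $\gamma<\gamma_*$ and strict inequality for $\gamma>\gamma_*$.

By (c) and continuity, a fixed five-qubit state has coherent information at least some $a>0$ for all $\gamma$ near $\gamma_*$. Tensor it with $m$ maximally mixed qubits. The total coherent information is positive if $m|I_c|<a$, and the mutual information is at least $mC_E$. The lower bound just proved gives
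$$\xi\ge\frac{m}{m+5}\,C_E .$$
At $\gamma_*$ we have $I_c=0$ and can let $m\to\infty$, which gives equality.

For $\gamma$ slightly above $\gamma_*$, the largest admissible $m$ gives $C_E-\xi\le5C_E|I_c|/a=O(\gamma-\gamma_*)$. Away from $\gamma_*$, the stated bound holds after enlarging $K'$.

Finally, $\ln4-H_\gamma$ is analytic on $(0,1)$. It agrees with $\xi$ to the left of $\gamma_*$ and nowhere to the right, so $\xi$ is not analytic at $\gamma_*$. ∎
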